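\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}

\title{Online Multi-Armed Bandit by Running Averages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A player spends $K$ flips on a stream of $N$ Bernoulli bandits, cannot go back, and wants few heads. Roy, Thirumalai and Zurier showed that if the means are i.i.d.\ with a CDF behaving like $Cx^m$ near zero, the best loss per flip has order $\max\{N^{-1/m},K^{-1/(m+1)}\}$, even when the CDF is known only to lie in a regular family. We give a shorter proof with better constants. Our strategy leaves a bandit as soon as its fraction of heads exceeds the rate that can be guaranteed on the rest of the stream. One induction analyzes it for all distributions, without computing a posterior or finding where the player settles. The same induction shows that, for any distribution, its total loss is at most twice the optimum plus $N-1$.
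\end{abstract}

\section{Introduction}

In a multi-armed bandit problem, a fixed budget of trials must be divided between testing unfamiliar options and using those that look good. When the options are numerous, their means are commonly modeled as independent draws from one distribution. Three versions of this model bear on the present paper.

\begin{itemize}
\item The \emph{infinite-armed problem} has an endless supply of bandits. Herschkorn, Pek\"oz and Ross \cite{HPR} studied strategies that never go back, and Berry et al.\ \cite{Berry} analyzed tests based on runs. Bonald and Prouti\`ere \cite{BP} and Chan and Hu \cite{CH} obtained sharp constants.
\item The \emph{many-armed problem} has a large finite supply, and the player may return to any bandit. Bayati et al.\ \cite{Bayati} analyzed the greedy strategy through the probability that a running average never crosses a given level.
\item The \emph{Cayley--Moser problem} \cite{Moser} reveals the means one at a time and asks for one irrevocable choice. See Livanos and Mehta \cite{LM} for its minimization form.
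\end{itemize}

\subsection{The Problem and the Theorem}

Roy, Thirumalai and Zurier \cite{RTZ} combined a finite supply with the ban on going back. There are $N$ bandits whose hidden means $p_1,\dots,p_N$ are i.i.d.\ with CDF $F$ on $[0,1]$. A flip of bandit $i$ shows heads, a loss of $1$, with probability $p_i$. At each step the player flips the current bandit or abandons it for the next. The last bandit cannot be abandoned, and play ends after $K$ flips.

Their main theorem gives matching upper and lower bounds when $F$ is smooth near $0$ and vanishes there to order $m$. We use only the consequence $F(x)\sim Cx^m$, where $C=F^{(m)}(0)/m!$. Put
\[
\rho=\max\bigl\{(CN)^{-1/m},\,(CK)^{-1/(m+1)}\bigr\},\qquad
A_m=\frac{(m+1)(m+2)}{2m},\qquad \kappa_m=1+A_m^{1/m}.
\]

\begin{theorem}[Main theorem]\label{main}
Let $F$ have mean $\mu$ and satisfy $F(x)\sim Cx^m$ as $x\downarrow0$, where $C,m>0$. The following hold as $\min(N,K)\to\infty$.
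\begin{enumerate}
\item[(a)] Every strategy has loss per flip at least
\[
(1-o(1))\max\Bigl\{\Bigl(\frac{m+1}{mCN}\Bigr)^{1/m},\ \frac{\mu}{1+\mu}\,(CK)^{-1/(m+1)}\Bigr\}=\Omega(\rho).
\]
\item[(b)] An explicit strategy has loss per flip at most $(\kappa_m+o(1))\rho$. If $F(x)=x^m$, the bound is $\kappa_m\rho$ for all $N$ and $K$. For $m\ge1$ we have $\kappa_m\le4$ and $\kappa_m<2^{1/m}e$.
\item[(c)] If $F$ is known only to lie in a regular family (Definition~\ref{regular}), one strategy still attains $(\kappa_m+o(1))\rho$. This bound and the lower bound $\Omega(\rho)$ are uniform over the family.
\end{enumerate}
\end{theorem}

For $F(x)=x^m$ with $m\geq 1$ and $K\ge N^{1+1/m}$ we have $\rho=N^{-1/m}$. Thus (b) gives the guarantees $6/N$ (uniform case) and $2^{1/m}eN^{-1/m}$ of \cite[Theorems 2.3 and 3.4]{RTZ}, by a different strategy.

\subsubsection{Motivation for the strategy}

The strategy of \cite{RTZ} tests each bandit and commits to the first that passes. Its analysis computes the chance of passing, the law of the chosen index and the posterior mean, and then evaluates a sum by computer algebra. Passing from $x^m$ to other distributions takes a further argument.

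We avoid these steps by never committing. Suppose the rest of the stream can be played at a rate of $\theta$ heads per flip, and keep the current bandit while its observed rate is at most $\theta$. However long a bad bandit survives, it costs at most one head more than that rate allows. So bad bandits need no probability estimate at all. For good bandits, one classical maximal inequality is enough.

\subsubsection{What is borrowed}

The closest earlier rule we know is that of Chan and Hu \cite{CH}, who leave a bandit when a confidence bound for its mean exceeds a fixed target. We drop the confidence correction and let the target depend on the number of bandits left. The survival probability of a good bandit is also the key quantity in \cite{Bayati}, where Lundberg's inequality is used. Both analyses involve exponential moments, and neither treats a finite stream without return. We know of no later proof of the theorem of \cite{RTZ}.

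Lemma~\ref{maximal} is a case of the maximal ergodic inequality, with Garsia's proof \cite{Garsia}. From \cite{RTZ} we keep the ideas behind both lower bounds, the truncation of the stream when $K$ is small, and the use of an initial sample when $F$ is unknown. We do not rely on any of their lemmas.

\subsection{Notation and Definitions}

We write $p$ for a draw from $F$, assume $\mu=\E p>0$, and set $y_+=\max(y,0)$. Strategies may be randomized.

\begin{definition}[Loss]
The \emph{total loss} $L$ of a strategy is its expected number of heads. Its \emph{loss per flip} is $L/K$. If flip number $t$ is made on bandit $I_t$, then $L=\sum_{t=1}^K\E p_{I_t}$.
\end{definition}

\begin{definition}[Running-average strategy]
Fix positive thresholds $\theta_1,\theta_2,\dots$, and let $H_t$ count the heads in the first $t$ flips of the current bandit. Strategy $S_1$ spends all remaining flips on the current bandit. Strategy $S_{j+1}$ flips it until $H_t>\theta_jt$, then advances and follows $S_j$. Thus $S_n$ uses at most $n$ bandits.
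\end{definition}

\begin{example}
With threshold $1/3$, a bandit showing $0,0,0,1,0,0,1,1$ is abandoned after its eighth flip. Its three heads exceed the allowance $8/3$ by less than one.
\end{example}

\section{Known Distribution: Basic Bounds and the Uniform Case}\label{basic}

The results of this section hold for every $F$. We illustrate them with the uniform distribution.

\subsection{Lower bounds on every strategy}

Define the Cayley--Moser numbers by $\eta_1=\mu$ and
\begin{equation}\label{eta}
\eta_{j+1}=\E\min(p,\eta_j)=\eta_j-\E(\eta_j-p)_+ .
\end{equation}
These are the $\beta$ and $\eta$ numbers of \cite{RTZ}.

\begin{theorem}[Few bandits]\label{lowN}
Every strategy has $L\ge K\eta_N$.
\end{theorem}

\begin{proof}
Fix $t$ and put $I=I_t$. The event $\{I\ge i\}$ is decided before bandit $i$ is flipped, so it is independent of $p_i$. We claim that $\E[p_I;I\ge i]\ge\eta_{N-i+1}\P(I\ge i)$. For $i=N$ this is an equality. If it holds for $i+1$, then
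\[
\E[p_I;I\ge i]\ge\E[p_i;I=i]+\eta_{N-i}\P(I>i)\ge\E[\min(p_i,\eta_{N-i});I\ge i]=\eta_{N-i+1}\P(I\ge i).
\]
Take $i=1$ and sum over $t$.
\end{proof}

\begin{theorem}[Few flips]\label{lowK}
For every strategy and every $x\in(0,1]$,
\[
L\ge\frac{Kx}{1+KxF(x)/\mu}.
\]
\end{theorem}

\begin{proof}
Let $J$ be the expected number of bandits flipped at least once. Whether bandit $i$ is ever flipped is independent of $p_i$. Hence first flips alone cost $\mu J$, so $J\le L/\mu$. For the same reason, the probability of ever flipping a bandit with mean at most $x$ is at most $F(x)J$. Therefore $L\ge Kx\,(1-F(x)L/\mu)$, which rearranges to the claim.
\end{proof}

For uniform $F$, the choice $x=K^{-1/2}$ gives $L\ge\sqrt K/3$.

\subsection{The running-average strategy for all $K$}

\begin{lemma}\label{maximal}
For a bandit with fixed mean $p$ and any $\theta>0$,
\[
\P(H_t>\theta t\text{ for some }t\le K)\le p/\theta .
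\]
\end{lemma}

\begin{proof}
Let $M=\max_{0\le t\le K}(H_t-\theta t)\ge0$, and let $M'$ be the same quantity computed from flips $2,\dots,K+1$. If $M>0$, the maximum is attained at some $t\ge1$, so $M\le H_1-\theta+M'$. In all cases, then, $M\le H_1+M'-\theta\mathbf 1\{M>0\}$. Take expectations and cancel $\E M=\E M'$.
\end{proof}

\begin{theorem}[Loss of the strategy]\label{upper}
Suppose the thresholds satisfy
\begin{equation}\label{theta}
\theta_1\ge\mu,\qquad \theta_{j+1}\ge\theta_j-\frac{\E(\theta_j-p)_+^2}{\theta_j}.
\end{equation}
Then $S_n$ has total loss at most $K\theta_n+n-1$, for all $n\le N$ and $K\ge0$.
\end{theorem}

\begin{proof}
We induct on $n$. Strategy $S_1$ loses $K\mu$, and the case $K=0$ is trivial. For $S_{n+1}$, put $\theta=\theta_n$ and let $\sigma\le K$ be the number of flips given to the first bandit. The later bandits are independent of the first, so the induction hypothesis gives
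\[
L\le\E[H_\sigma+\theta(K-\sigma)]+n-1=K\theta+n-1+\E[H_\sigma-\theta\sigma].
\]
Condition on the mean $p$ of the first bandit. If $p\ge\theta$, use $H_\sigma-\theta\sigma\le1$, which holds because the threshold was not exceeded before flip $\sigma$. If $p<\theta$, Lemma~\ref{maximal} shows that $\sigma=K$ with probability at least $1-p/\theta$. Given $p$, flip $t$ is independent of $\{\sigma\ge t\}$, so $\E[H_\sigma\mid p]=p\,\E[\sigma\mid p]$ (Wald's identity). Hence
\[
\E[H_\sigma-\theta\sigma\mid p]=-(\theta-p)\,\E[\sigma\mid p]\le-K(\theta-p)^2/\theta .
\]
Combining the two cases, $L\le K\bigl(\theta-\E(\theta-p)_+^2/\theta\bigr)+n\le K\theta_{n+1}+n$.
\end{proof}

The \emph{thresholds of $F$} are those obtained by taking equality throughout \eqref{theta}. The quantity $\theta-(\theta-p)_+^2/\theta$ lies between $\min(p,\theta)$ and $\min(2p,\theta)$. Comparing with \eqref{eta} gives $0<\eta_j\le\theta_j\le2\eta_j$ by induction, so Theorems~\ref{lowN} and~\ref{upper} have the following consequence.

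\begin{corollary}\label{two}
For every $F$, the strategy $S_N$ with the thresholds of $F$ has total loss at most twice the optimum plus $N-1$.
\end{corollary}

For uniform $F$ we have $\theta_1=1/2$ and $\theta_{j+1}=\theta_j-\theta_j^2/3$. Thus $1/\theta_{j+1}\ge1/\theta_j+1/3$, and $\theta_n\le3/n$. With $n=\min(N,\lceil\sqrt K\rceil)$, the loss per flip is at most $4\max\{1/N,1/\sqrt K\}$.

\section{Known Distribution: Power Laws at Zero}\label{power}

Now let $F(x)\sim Cx^m$. It remains only to see how fast $\eta_n$ and $\theta_n$ decay. One elementary lemma, proved in the Appendix, handles both.

\begin{lemma}\label{decay}
Let $d$ be continuous and positive on $(0,1]$, with $d(x)\sim ax^{m+1}$ as $x\downarrow0$, where $a>0$. If $x_j\in(0,1]$ and $x_{j+1}=x_j-d(x_j)$ for all $j\geq1$, then $x_n\sim(amn)^{-1/m}$. If $d(x)=ax^{m+1}$ exactly and $am\le1$, then $x_n\le(amn)^{-1/m}$ for all $n$.
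\end{lemma}

By Fubini's theorem, the decrements in \eqref{eta} and \eqref{theta} are
\begin{align*}
\E(x-p)_+&=x\int_0^1F(xu)\,du\sim\frac{Cx^{m+1}}{m+1},\\
\frac{\E(x-p)_+^2}{x}&=2x\int_0^1(1-u)F(xu)\,du\sim\frac{2Cx^{m+1}}{(m+1)(m+2)},
\end{align*}
with equality when $F(x)=x^m$. The lemma gives
\begin{equation}\label{rates}
\eta_n\sim\Bigl(\frac{m+1}{mCn}\Bigr)^{1/m},\qquad \theta_n\sim\Bigl(\frac{A_m}{Cn}\Bigr)^{1/m}.
\end{equation}
Since $A_m\ge1$, it also gives $\theta_n\le(A_m/n)^{1/m}$ for all $n$ when $F(x)=x^m$.

\begin{proof}[Proof of Theorem~\ref{main}(a)]
The first bound follows from Theorem~\ref{lowN} and \eqref{rates}. For the second, take $x=(CK)^{-1/(m+1)}$ in Theorem~\ref{lowK}, so that $KxF(x)\to1$.
\end{proof}

When $F(x)=x^m$ this choice gives $L\ge\frac{m}{2m+1}K^{m/(m+1)}$ for every $K$, which implies \cite[Theorem 3.3]{RTZ}.

\begin{proof}[Proof of Theorem~\ref{main}(b)]
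Play $S_n$ with the thresholds of $F$ and $n=\lceil 1/(C\rho^m)\rceil$. The definition of $\rho$ gives
\[
n\le N,\qquad (Cn)^{-1/m}\le\rho,\qquad n-1\le K\rho ,
\]
and $n\to\infty$ as $\min(N,K)\to\infty$. By Theorem~\ref{upper} and \eqref{rates},
\[
L/K\le\theta_n+(n-1)/K\le\bigl(A_m^{1/m}+1+o(1)\bigr)\rho ,
\]
with no error term when $F(x)=x^m$. For $m\ge1$, Bernoulli's inequality gives $A_m\le m+2\le2(3/2)^m$. Hence $\kappa_m\le1+\frac32\,2^{1/m}$, which is at most $4$ and less than $2^{1/m}e$.
\end{proof}

The change of strategy also matters for the constant. The sum in \cite[Appendix A.4]{RTZ} omits the head paid on each discarded bandit. These heads number about $N/3$ on average, so when $K=N^{1+1/m}$ they add $1/3$ to the coefficient of $N^{-1/m}$. The coefficient computed there tends to $e$ as $m\to\infty$, which leaves no room for this term below $2^{1/m}e$ when $m$ is large. We therefore do not claim that constant for the original strategy. Theorem~\ref{upper} counts every head.

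\section{Unknown Distribution}

\begin{definition}[Regular family]\label{regular}
A family of CDFs on $[0,1]$ is \emph{regular} if there are a finite set $\mathcal M\subset[1,\infty)$ and a number $B\ge1$ with the following property. Each member $F$ has parameters $m\in\mathcal M$ and $C\in[1/B,B]$, and $F(x)/(Cx^m)\to1$ as $x\downarrow0$, uniformly over the family.
\end{definition}

By Taylor's theorem this includes the families of \cite[Section 4]{RTZ}, whose $m$th derivatives are equicontinuous at $0$ and lie there between positive constants. Because \eqref{theta} asks only for inequalities, a pessimistic guess at $F$ is safe.

\begin{lemma}\label{mono}
Let $G$ be a CDF on $[0,1]$ with $G\le F$. Then the thresholds of $G$ satisfy \eqref{theta} for $F$. In particular, the upper bound proved above for $G$ remains valid when the strategy for $G$ is played against $F$.
\end{lemma}

\begin{proof}
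A draw from $F$ is stochastically smaller than a draw from $G$. Replacing $G$ by $F$ can therefore only decrease $\E p$ and increase $\E(\theta-p)_+^2$.
\end{proof}

For a small $\delta\in(0,1/B)$ and $0<c\le B$, let $G_{m,c}$ be the CDF equal to $c\min(x,\delta)^m$ on $[0,1)$, with its remaining mass at $1$. If $m$ is known, no estimation is needed. For small $\delta$ the single CDF $G_{m,1/(2B)}$ lies below the whole family, so its strategy loses $O(\rho)$ per flip on every member. To handle several exponents, and to make the constant independent of $B$, we choose the guess by counting runs of tails.

\begin{proof}[Proof of Theorem~\ref{main}(c)]
Fix $r>1$, and choose $\delta$ so that every member satisfies $F(x)\ge Cx^m/r$ on $[0,\delta]$. A \emph{candidate} is a pair $(m',c)$, where $m'\in\mathcal M$ and $c\in[r^{-4}/B,B]$ is an integer power of $r$. There are finitely many candidates. Put
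\[
s=\min(N,K),\qquad \ell=\lceil s^{1/4}\rceil,\qquad t=\lceil s^{1/(8\max\mathcal M)}\rceil,\qquad q(m',c)=c\,\Gamma(m'+1)\,t^{-m'}.
\]

\emph{The strategy.} Flip each of the first $\ell$ bandits $t$ times, and let $Y$ be the fraction of them showing no heads. Choose a candidate with $q(m',c)\in[r^{-3}Y,r^{-2}Y]$, or any candidate if none qualifies. On the remaining bandits and flips, play the strategy of part (b) for $G_{m',c}$.

\emph{The guess is good.} All estimates below are uniform over the family. We have
\[
\E Y=\E(1-p)^t=\int_0^1t(1-x)^{t-1}F(x)\,dx\sim q(m,C).
\]
Indeed, the integral over $x\ge\varepsilon$ is exponentially small for each fixed $\varepsilon>0$, and replacing $F(x)$ by $x^m$ gives a beta integral asymptotic to $\Gamma(m+1)t^{-m}$. So $\ell Y$ is binomial with mean $\Omega(s^{1/8})$. By the Chernoff bound, $1/r\le Y/q(m,C)\le r$ except with probability $\exp(-\Omega(s^{1/8}))$.

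Suppose these inequalities hold. The interval $[r^{-3}Y,r^{-2}Y]$ contains $q(m,c)$ for some power $c$ of $r$, and every such $c$ lies in $[C/r^4,C/r]$. For large $s$ no candidate with $m'\ne m$ qualifies, since $q(m',c)/q(m,C)$ has order $t^{m-m'}$. Thus the chosen candidate has $m'=m$, $c\ge C/r^4$ and $G_{m,c}\le F$.

\emph{The loss.} The remaining bandits are independent of $Y$, and $N-\ell\sim N$, $K-\ell t\sim K$. After a good guess, Lemma~\ref{mono} and part (b) bound the loss per flip by $(r^4\kappa_m+o(1))\rho$. The sample adds at most $\ell t/K=O(K^{-5/8})$, and bad guesses add at most $\exp(-\Omega(s^{1/8}))$. Both are $o(\rho)$, because $\rho=\Omega(N^{-1}+K^{-1/2})$. Letting $r\downarrow1$ sufficiently slowly as $s\to\infty$ gives $(\kappa_m+o(1))\rho$.

\emph{The lower bound.} By regularity there is one $D$ such that every member satisfies $F(x)\le\min(1,Dx^m)$. By stochastic domination, $\mu$ and $\eta_N$ are at least their values for the CDF on the right. Hence $\mu=\Omega(1)$ and, by \eqref{rates}, $\eta_N=\Omega(N^{-1/m})$. Theorem~\ref{lowN}, and Theorem~\ref{lowK} with $x=K^{-1/(m+1)}$, now give $L/K=\Omega(\rho)$.
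\end{proof}

\section{Conclusion and Future Work}

When the threshold for leaving a bandit equals the rate available after leaving it, the Bernoulli problem obeys almost the same recursion as the problem with visible means. The gain $(\theta-p)_+$ is replaced by $(\theta-p)_+^2/\theta$, and each change of bandit costs at most one head. The shape of $F$ matters only when the recursion is solved.

\subsection{Future Work}

Corollary~\ref{two} gives a factor of $3$ whenever $K\ge N/\eta_N$. This includes distributions vanishing to all orders at $0$, a case raised in \cite{RTZ}. For smaller $K$ the term $n-1$ in Theorem~\ref{upper} can be wasteful, since it charges for bandits that are never reached. We leave open whether suitable thresholds are within an absolute constant of optimal for all $F$, $N$ and $K$.

\appendix

\section{Proof of the Lemma in Section~\ref{power}}

\begin{proof}[Proof of Lemma~\ref{decay}]
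The sequence decreases, and its limit is $0$ because $d$ is continuous and positive on $(0,1]$. We make the standard substitution $x\mapsto x^{-m}$. With $u_j=d(x_j)/x_j\sim ax_j^m$,
\[
x_{j+1}^{-m}-x_j^{-m}=x_j^{-m}\bigl((1-u_j)^{-m}-1\bigr)\longrightarrow am .
\]
Summing gives $x_n^{-m}\sim amn$. If $d(x)=ax^{m+1}$, each difference is at least $am$, since $(1-u)^{-m}\ge1+mu$ for $0\le u<1$. If also $am\le1$, then $x_1^{-m}\ge1\ge am$, and so $x_n^{-m}\ge amn$.
\end{proof}

\end{document}
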